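# THE LIKELIHOOD RATIO TEST IN TWO-COMPONENT NORMAL MIXTURE MODELS UNDER A RAPIDLY VANISHING CONSTRAINT

Claude

*Autonomous unpublished manuscript*

The likelihood of a univariate normal mixture in mean and variance becomes bounded when the ratio of the component standard deviations is kept above a number $c_n$. The resulting estimator is consistent for a very wide range of sequences $c_n\to0$, so estimation theory does not say which one to use. We study the likelihood ratio test of one component against two. For every sequence with $c_n\le n^{-a_0}$ for some $a_0>0$, we find the asymptotic null distribution of the statistic. For $c_n=n^{-a}$ with $a>0$, the limit is Gumbel except at the exponents $a=2,3/2,4/3,\ldots$, where other laws appear. We also find the sharp minimax detection boundary of the unconstrained two-component model. It lies at squared Hellinger distance $(\log n)/(2n)$ from the normal family. The test with $c_n=n^{-a}$ attains this boundary for $a=1$ and for no other $a>0$.

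*AMS 2000 Subject Classifications.* Primary 62F03, 62F05; secondary 60G70.

*Keywords and phrases.* Constrained likelihood ratio test, detection boundary, extreme values, normal mixture model.

**1. Introduction.** Write $\varphi_{\mu,\sigma}$ for the normal density with mean $\mu$ and standard deviation $\sigma$, $\phi$ for $\varphi_{0,1}$, and $\mathcal N$ for the normal family. Let $\Gamma$ be the class of densities

$$f=(1-p)\varphi_{\mu,\sigma}+p\,\varphi_{\theta,\tau},\qquad 0\le p\le 1,$$

and let $l_n(f)=\sum_{i=1}^n\log f(X_i)$ be the log-likelihood of a random sample.

The function $l_n$ is unbounded on $\Gamma$, and any few observations lying close together can produce a spurious local maximum (Day, 1969). Hathaway (1985) restricted the model to

$$\Gamma_c=\{f\in\Gamma:\ \min(\sigma/\tau,\tau/\sigma)\ge c\}$$

and asked how fast $c$ may decrease with $n$. When the number of components is known, Tan, Chen and Zhang (2006) showed that the constrained estimator is consistent and efficient for $c_n=\exp(-k\log^2n)$. Tanaka (2009) obtained consistency for $c_n=\exp(-n^d)$, $0<d<1$. These results leave the choice of $c_n$ almost free.

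In applications one must first decide whether there is a second component at all. The natural statistic is

$$R_n=\sup_{f\in\Gamma_{c_n}}l_n(f)-\sup_{f\in\mathcal N}l_n(f).$$

For location mixtures with known variance, Hartigan (1985) found that the analogous statistic diverges, and its Gumbel limit is due to Bickel and Chernoff (1993) and Liu and Shao (2004). For unequal variances, simulations by Feng and McCulloch (1994) showed that the null distribution depends on the bound placed on the variances. Chen and Li (2009) and Kasahara and Shimotsu (2015) obtained tractable limits for penalized EM tests instead. We know of no limit theorem for $R_n$ with $c_n\to0$. This leaves two questions.

1. What is the null distribution of $R_n$ when $c_n$ decreases to zero?
2. Which rate of decrease gives the best test?

We answer the first question for every sequence that is at most a fixed negative power of $n$. We always have $R_n=\log(1/c_n)+O_p(\log\log n)$, but the remainder passes through infinitely many regimes. For $c_n=\exp(-k\log^2n)$, the statistic is equivalent under the null hypothesis to the outlier statistic of Grubbs (1950).

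For the second question we use the minimax criterion over the whole of $\Gamma$, with separation measured by Hellinger distance. The choice $c_n=1/n$ attains the detection boundary with the exact constant. The choice $c_n=n^{-a}$ with $a>1$ needs a squared distance $a$ times as large. For $0<a<1$, and for $c_n=\exp(-k\log^2n)$, no constant factor suffices. Sharp boundaries were known for sparse mixtures with a fixed variance ratio (Cai, Jeng and Jin, 2011), and for an elevated interval in a known density (Rivera and Walther, 2013). Here all five parameters are unknown and unrestricted.

We reduce $R_n$ to a scan over location and scale. The closest results on such scans are those of Siegmund and Worsley (1995) for Gaussian noise and Rabinowitz and Siegmund (1997) for smoothed Poisson fields. We borrow the change of measure used by Siegmund and Yakir (2000), Rice's method of counting maxima, and the Poisson approximation for close groups of points studied by Silverman and Brown (1978).

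Section 2 contains the reduction and the supporting estimates. Section 3 presents the two theorems, and Section 4 discusses their scope.

**2. Notation and Preliminary Results.** Throughout, $c=c_n\le n^{-a_0}$ for a fixed $a_0>0$, and

$$L=\log n,\qquad t_0=\log(1/c),\qquad t_1=t_0-\log L .$$

The letter $C$ denotes positive constants that may change from line to line. We write "w.h.p." for "with probability tending to one". A quantity is *negligible* if it is $O(L^{-q})$ for every $q$. We write $\Phi(I)=\int_I\phi$.

Hathaway (1985) proved that the supremum over $\Gamma_c$ is attained when the sample has at least three distinct values. Since $R_n$ is affine invariant, we take the null density to be $\phi$.

For $\xi=(m,\theta,\tau)$, define

$$g_\xi=\frac{m\varphi_{\theta,\tau}}{n\phi},\qquad w_\xi=\frac{g_\xi}{1+g_\xi},\qquad \ell(\xi)=\sum_i\log\{1+g_\xi(X_i)\}-m .$$

Here $m$ is the expected size of a small second component. Put

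$$\lambda=n\tau\phi(\theta),\qquad r=m/\lambda,\qquad s=\log(e+r),\qquad D=m\min(1,r).$$

For a small constant $\delta\in(0,a_0)$, chosen below, let

$$\Xi=\{\xi:\ m\ge\tfrac12,\ D\le L^9,\ |\theta|\le2\sqrt L,\ c\le\tau\le n^{-\delta}\},\qquad M_n=\sup_\Xi\ell .$$

On $\Xi$ we have $m\le n^{1/2-\delta/3}$ for large $n$. With $z=(x-\theta)/\tau$,

$$g_\xi(x)=r\phi(z)\exp(\theta\tau z+\tau^2z^2/2).\tag{1}$$

Hence $w_\xi$ is unimodal, is at most $C\min(1,r)$, and is of that order on $|z|\le2$.

**Lemma 1.** *If $\delta$ is small enough, then under the null hypothesis, w.h.p.,*

$$M_n-o(1)\le R_n\le\max(M_n,t_0/2)+o(1).$$

*This remains true if at most $L^3$ observations in $[-\sqrt L,\sqrt L]$ are moved within that interval.*

*Proof.* W.h.p. the observations lie in $[-2\sqrt L,2\sqrt L]$, and the sample mean and standard deviation $\hat\sigma$ are within $L/\sqrt n$ of 0 and 1. Also, w.h.p. the number $N(I)$ of observations in every interval satisfies

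$$N(I)\le n\Phi(I)+L^4\{\sqrt{n\Phi(I)}+1\}.\tag{2}$$

This follows from Bernstein's inequality for intervals between the quantiles of order $j/n$, as in Lemma 1 of Tan et al. (2006). These facts survive the permitted moves.

Given $\xi\in\Xi$, mix the fitted normal density with $\varphi_{\theta,\tau\max(1,\hat\sigma)}$, giving the latter weight $m'/n$, where $m'=m(1+L^3/\sqrt n)$. This mixture is in $\Gamma_c$, and the posterior odds of its second component at $X_i$ are at least $g_\xi(X_i)$. Therefore $R_n\ge\ell(\xi)+m+n\log(1-m'/n)=\ell(\xi)-o(1)$, which is the lower bound.

For the upper bound, let $f$ be a constrained maximizer, labelled so that $\tau\le\sigma$. We may assume $0<p<1$. Let $w_i$ be the posterior probability of the second component, $z_i=(X_i-\theta)/\tau$ and $y_i=(X_i-\mu)/\sigma$. The means $\theta$ and $\mu$ are weighted sample means. Rescaling both standard deviations, or slightly increasing $\tau$, preserves the constraint. Thus

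$$m:=np=\sum w_i,\qquad \sum w_iz_i^2\le m,\qquad \sum w_iz_i^2+\sum(1-w_i)y_i^2=n.\tag{3}$$

In particular $\sigma\le4\sqrt L$. Comparison with $\varphi_{\mu,\sigma}$ gives

$$R_n\le n\log(1-p)-\sum\log(1-w_i).\tag{4}$$

So $R_n\le1$ if $m\le1/2$, and likewise if $n-m\le1/2$. Assume that neither holds.

*Case 1: $\tau\le n^{-\delta}$.* By (3), observations with $z_i^2\le2$ carry at least half of the weight $m$. Hence $p\le Cn^{-\delta}$ by (2). Equations (3) then give $|\mu|+|\sigma-1|\le CL(p+n^{-1/2})$.

Put $\eta=L^3(p+n^{-1/2})$, $m'=m(1+\eta)$ and $\xi=(m',\theta,\max(\tau,c))$. Since $\tau\ge c\sigma$, we have $w_i\le w_\xi(X_i)$. So (4) yields $R_n\le\ell(\xi)+\eta m$.

Integrating (2) over the level sets of $w_\xi$ and using the Cauchy–Schwarz inequality, we get

$$m\le\sum w_\xi(X_i)\le n\int w_\xi\phi+CL^4(\sqrt D+1)\le m'-D/C+CL^4(\sqrt D+1).$$

Thus $D\le C\eta m+CL^8$. On the other hand, $D\ge m\min(1,pn^\delta)\ge n^\delta m^2/(Cn)$, so $\eta m\le L^Cn^{-\delta/2}(D+1)$. It follows that $\xi\in\Xi$ and $\eta m\to0$.

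*Case 2: $\tau>n^{-\delta}$.* Let $B_1=\{x:n\phi(x)\ge n^{4\delta}\}$ and $B_2=[-2\sqrt L,2\sqrt L]\setminus B_1$. Define

$$l_{(j)}(f)=\sum_{X_i\in B_j}\log\frac{f(X_i)}{\phi(X_i)}-n\int_{B_j}(f-\phi).$$

Then $R_n\le l_{(1)}(f)+l_{(2)}(f)+1$.

W.h.p. $B_2$ contains at most $n^{5\delta}$ observations. The logarithm of each weighted component is a quadratic with coefficients bounded by $n^{3\delta}$. Rounding them to multiples of $n^{-6\delta}$ and lowering the constant terms gives one of at most $n^{55\delta}$ nonrandom functions $f'$ with $f'\le f\le f'\exp(n^{-5\delta})$ on $B_2$. Since $E\exp l_{(2)}(f')\le1$, Markov's inequality gives $l_{(2)}(f)\le56\delta L$ w.h.p.

On $B_1$, put $u=(\sqrt{f/\phi}-1)1_{B_1}$ and $\|u\|_*^2=\int u^2\phi+1/n$. With $\mathbb G_n$ the empirical process,

$$l_{(1)}(f)\le2\sqrt n\,\mathbb G_nu-n\int u^2\phi\le1+(\mathbb G_nu/\|u\|_*)^2.$$

On an interval of length $n^{-2\delta}$ in $B_1$, the function $y=f/\phi-1$ is within $1/n$ of its Taylor polynomial of degree $\lceil3/\delta\rceil$. Hence either $\max|y|\le8/n$ there, or $|y|\ge\frac14\max|y|$ on a fixed proportion of the interval. Since $|u|\asymp\min(|y|,|y|^{1/2})$, the functions $u/\|u\|_*$ have envelope $F=Cn^\delta\phi^{-1/2}1_{B_1}$.

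These functions belong to a fixed family definable in the real exponential field. Such a family is a VC-subgraph class (Wilkie, 1996; Laskowski, 1992), with index not depending on $\delta$ or $n$. For a VC-subgraph class whose members have $L^2(\phi)$ norm at most one, Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) gives

$$E\sup|\mathbb G_n|\le C_0\{\log^{1/2}(2\|F\|_2)+n^{-1/2}\|F\|_\infty\log(2\|F\|_2)\},$$

where $C_0$ depends only on the index. Here $\log(2\|F\|_2)\le2\delta L$ and $\|F\|_\infty\le Cn^{1/2-\delta}$. By Talagrand's inequality, the supremum exceeds its mean by $O_p(1)$. Thus $l_{(1)}(f)\le3C_0^2\delta L$ w.h.p.

Choose $\delta<1/10$ with $(3C_0^2+57)\delta<a_0/2$. Then $R_n\le t_0/2$ in this case. The permitted moves leave $l_{(2)}$ unchanged and alter the last supremum by $o(1)$. □

**Poissonization.** W.h.p. the sample can be placed between two Poisson processes with intensities $n'\phi$, $n'=n\pm L\sqrt n$. Adding points increases $\ell$. Replacing $(n,m)$ by $(n',mn'/n)$ leaves $g_\xi$ unchanged and changes $\ell$ by $o(1)$ uniformly on $\Xi$. Neither the arguments below nor the approximating laws are affected by the factor $n'/n$. We therefore study $M_n$ for a Poisson process with intensity $n\phi$, whose law is denoted by $P$.

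Let $P_\xi$ be the law of the process with intensity $n\phi(1+g_\xi)$, so that $dP_\xi/dP=e^{\ell(\xi)}$. Derivatives and distances at $\xi$ refer to the local coordinates

$$\big(\log(m'/m),\ (\theta'-\theta)/\tau,\ \log(\tau'/\tau)\big).$$

The corresponding volume element is $d\xi=dm\,d\theta\,d\tau/(m\tau^2)$. A *box* is a cube of side $L^{-5}$ in the coordinates of its center.

With $h(z)=(1,z,z^2-1)'$, we have $\nabla\log g_\xi=h(z)$ and $E_\xi\nabla\ell(\xi)=0$. By (1),

$$K:=E_\xi\ell(\xi)\asymp Ds,\qquad \mathrm{Var}_\xi\,\ell(\xi)\asymp Ds^2,$$

and the information matrix $\mathcal I(\xi)=m\int hh'w_\xi\varphi_{\theta,\tau}$ has all eigenvalues of order $D$.

**Lemma 2.** *The following hold uniformly for $\xi$ within unit distance of $\Xi$.*

1. *Fix $q$ and a derivative of $\ell$ of positive order. Under $P_\xi$, its mean is $O(D)$ on the unit ball about $\xi$, and the supremum there of its deviation from the mean has $q$-norm $O(\sqrt{1+D})$. The $q$-norm of $\ell(\xi)-K$ is $O(s\sqrt{1+D})$.*
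2. *For the box $U$ centered at $\xi$, every $t$ and every event $B$,*
$$P(\sup_U\ell>t,\ B)\le Ce^{-t}P_\xi(B)^{1/4}.\tag{5}$$

*Proof.* A derivative of $\log(1+g)$ equals the same derivative of $g$ divided by $1+g$, plus terms bounded by $Cw^2(1+|z|)^C$. Also $m=n\int g\phi$ and $n\phi(1+g)w^2=m\varphi_{\theta,\tau}w$. Since $w\le C\min(1,r)$ throughout the ball, Campbell's formula bounds all cumulants of the derivatives by $CD$. As $\log(1+g)\le Csw$, the $j$th cumulant of $\ell(\xi)$ is at most $CDs^j$. This gives the pointwise moment bounds.

Suprema are controlled by the inequality

$$\sup_U|G|\le\sum_{A\subset\{1,2,3\}}b^{|A|-3}\int_U|\partial_AG|,$$

valid for a smooth function on a cube of side $b$, where $\partial_A$ differentiates once in each coordinate in $A$. This proves part 1.

For part 2, take $G=e^\ell$. Changing measure at each $\xi'\in U$ and using part 1,

$$E\{|\partial_Ae^{\ell(\xi')}|1_B\}\le C(1+D)^{|A|/2}P_{\xi'}(B)^{1/2}.$$

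Here $1+D\le L^{10}$. Moreover,

$$\log E_\xi(dP_{\xi'}/dP_\xi)^2=n\int\frac{(g_{\xi'}-g_\xi)^2}{1+g_\xi}\phi\le CDL^{-10},$$

so $P_{\xi'}(B)\le CP_\xi(B)^{1/2}$. Markov's inequality gives (5). □

The part of $\Xi$ with $\tau\ge\tau_0$ is covered by $L^{17}/\tau_0$ boxes, and $e^{-t_1}=cL$. Two consequences will be used repeatedly.

- **(A)** W.h.p., $\ell\le t_1$ wherever $\tau\ge cL^{20}$.
- **(B)** Attach to each box an event whose probability under the law at its center is uniformly negligible. W.h.p., none of these events occurs for a box on which $\ell$ exceeds $t_1$.

We next describe the contribution of isolated groups of points. For $k\ge1$, let

$$\psi_k(u)=\min_{y\ge1}\Big\{k\log y+\frac u{2y^2}\Big\}=\begin{cases}u/2,&u\le k,\\ \frac k2\{1+\log(u/k)\},&u>k.\end{cases}$$

For a set $S$ of $k$ points with mean $\bar x$ and sum of squared deviations $c^2u$, put

$$T_S=k\log\frac{k}{enc}+\frac{k\bar x^2}2-\psi_k(u).$$

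Direct maximization gives

$$\sup_{m,\ \theta,\ \tau\ge c}\Big\{\sum_{x\in S}\log g_\xi(x)-m\Big\}=T_S+c^2u/2.\tag{6}$$

Call $S$ a *cluster* if $k\le L$ and $u\le kL^{42}$. Its diameter is then at most $d=cL^{22}$.

**Lemma 3.** *W.h.p., $M_n\ge T_S$ for every cluster. Suppose that $nc\phi(\theta)$ is uniformly negligible on $\Xi'\subset\Xi$. Then w.h.p. every $\xi\in\Xi'$ with $\ell(\xi)>t_1$ satisfies $\ell(\xi)\le T_S+o(1)$ for some cluster $S$. If $c\ge n^{-4}$, this cluster lies within $d$ of $\theta$.*

*Proof.* The maximizer in (6) belongs to $\Xi$ when $|\bar x|\le2\sqrt L$, which proves the first assertion. For the second, (A) allows us to assume $\tau\le cL^{20}$.

If $c<n^{-4}$, recall that w.h.p. all spacings exceed $n^{-3}$. Only the point nearest to $\theta$ then contributes more than $o(1)$, and we take $S$ to be that point.

Let $c\ge n^{-4}$. Points with $|z|>L$ have $g_\xi\le n^Ce^{-z^2/3}$. At the other points, $g_\xi$ varies by a bounded factor over a box $U$. Since $(1+g)\min(g,1/g)\le2$, the $P_\xi$-mean of $\sum_i\sup_U\min(g,1/g)(X_i)$ is at most $C\lambda L+n^{-1}$, which is negligible. By (B), we may assume that this sum is at most $1/L$.

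Take $S=\{X_i:g_\xi(X_i)>1\}$. Then $\ell(\xi)\le\sum_S\log g_\xi-m+1/L$, and $S$ lies within $cL^{21}$ of $\theta$. Every such neighborhood is contained in one of $n^5$ fixed intervals with expected count at most one. W.h.p. none of these holds more than $L$ points. So $S$ is a cluster, and (6) applies. □

Let $\nu_k$ be $e^{u/2}$ times the $\chi^2_{k-1}$ distribution, with $\nu_1$ the unit mass at zero. Define

$$\gamma_k=\frac{k^ke^{-k}}{k!}\int e^{-\psi_k}d\nu_k .$$

Thus $\gamma_1=1/e$, and for $k\ge2$,

$$\gamma_k=\frac{k^ke^{-k}}{k!}\Big\{P(\chi^2_{k-1}\le k)+\frac{2(k/2)^{(k-1)/2}e^{-k/2}}{\Gamma((k-1)/2)}\Big\}.$$

These constants are bounded, by Stirling's formula. Let $\tilde\nu_k$ be the probability measure proportional to $e^{-\psi_k}\nu_k$. Beyond $k$ its density is a multiple of $u^{-3/2}$, so

$$\tilde\nu_k(u>ky^2)\le1/y\qquad(y\ge1).\tag{7}$$

Let $Z$ be standard normal, and put $Y=t+k\log(enc/k)+\psi_k(u)$. The mean and sum of squares of a normal sample are independent. Hence the expected number of $k$-point clusters with $T_S>t$ and $\bar x\in I$ is, uniformly in $k\le L$,

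$$\{1+o(1)\}\frac{\gamma_ke^{-t}}c\int_{u\le kL^{42}}e^YP(Z^2/2>Y,\ Z/\sqrt k\in I)\,\tilde\nu_k(du).\tag{8}$$

Our last lemma is needed for the power of the test.

**Lemma 4.** *If $f=f_n\in\Gamma$ and $\int|f-\phi|\le n^{-1/3}$, then $f\ge\{1-o(1)\}\phi$ uniformly on $|x|\le2\sqrt L$.*

*Proof.* Write $f=(1-p)\varphi_1+p\varphi_2$ with $p\le1/2$. Let $\epsilon_j$ be the distance from the parameters of $\varphi_j$ to $(0,1)$. Since $\varphi_1\le2f$, its parameters stay in a compact subset of $\mathbb R\times(0,\infty)$. Along a subsequence, those of $\varphi_2$ either do the same or leave every compact set.

In the first case, $\int(f-\phi)^2$ is analytic in the parameters. By identifiability it vanishes only where $(1-p)\epsilon_1^2+p\epsilon_2^2$ does. Łojasiewicz's inequality (Bierstone and Milman, 1988) then bounds the latter function, on a compact rectangle, by a constant times a positive power of the former.

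In the second case, there are sets $E_n$ with $\int_{E_n}\varphi_2\to1$ and $\int_{E_n}e^{-|x|}\to0$. The function $|\phi-(1-p)\varphi_1|$ is at most $C(p+\epsilon_1)e^{-|x|}$, and its integral is at least $(p+\epsilon_1)/C$. Integrating $|f-\phi|$ outside $E_n$ gives $p+\epsilon_1\le Cn^{-1/3}$.

In both cases, each component has either its weight or its $\epsilon_j$ bounded by a negative power of $n$. The conclusion follows. □

**3. Main results.** Two quantities describe the null distribution. For the first, let

$$\kappa(r)=\int\{(1+r\phi)\log(1+r\phi)-r\phi\}\,dz,\qquad V(r)=\int\frac{r^2\phi^2}{1+r\phi}\,hh'\,dz .$$

For $y>0$, let $r$ solve $\kappa(r)=1/y$, and put

$$\Psi(y)=\frac{\{\det V(r)\}^{1/2}}{(2\pi)^{3/2}\kappa(r)^{1/2}\,r\kappa'(r)},\qquad A_n=\sqrt{t_0}\int_{-\infty}^{\infty}\int_1^\infty\Psi\Big(\frac{ncy\phi(\theta)}{t_0}\Big)\frac{dy}{y^2}\,d\theta .$$

The function $\Psi$ is positive and continuous. As $r\to0$, we have $r\kappa'\sim2\kappa$ and $\det V\sim(2\kappa)^3/4$. As $r\to\infty$, we have $r\kappa'\sim\kappa\sim r\log r$ and $\det V\sim2r^3$. Hence

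$$\Psi(\infty)=2^{-1/2}(2\pi)^{-3/2},\qquad \Psi(y)\sim\sqrt2\,\{2\pi\log(1/y)\}^{-3/2}\quad(y\to0).\tag{9}$$

For the second quantity, let $J(v)=P(Z^2/2>v)$ and

$$J_k(v)=\int J(v+\psi_k(u))\,\nu_k(du),\qquad \Lambda_n(t)=\sum_{1\le k\le L}\frac{n^kc^{k-1}}{k!}J_k\Big(t+k\log\frac{enc}k\Big).$$

**Theorem 1.** *Suppose that the sample is normal and that $c_n\le n^{-a_0}$ for some $a_0>0$.*

1. *If $nc_n\ge\exp\{-(\log L)^2\}$, then for every $x$,*
$$P\{R_n-\log(1/c_n)-\log A_n\le x\}\to\exp(-e^{-x}).$$
2. *If $nc_n\le\exp\{-(\log L)^2\}$, then*
$$\sup_t\big|P(R_n\le t)-\exp\{-\Lambda_n(t)\}\big|\to0 .$$

*Both statements hold along subsequences, so together they cover every such sequence $c_n$.*

*Proof.* The function $\log J$ is uniformly continuous, and $\Lambda_n$ is a positive mixture of shifts of $J$. So the approximating distribution functions are equicontinuous, and errors of size $o_p(1)$ are harmless. We will see that they put mass $o(1)$ below $t_1$. By Lemma 1, it suffices to prove both statements for $M_n$ in the Poisson model. We begin with the shorter one.

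*Proof of part 2.* In the notation of (8),

$$\Lambda_n(t)=\frac{e^{-t}}c\sum_{k\le L}\gamma_k\int e^YJ(Y)\,\tilde\nu_k(du)\le\frac{CLe^{-t}}c .\tag{10}$$

The term $k=1$ gives $\Lambda_n(t_1)\ge nJ(L-\log L+1)\to\infty$. By monotonicity, it suffices to consider $t=t_n\ge t_1$ with $\Lambda_n(t)$ bounded. Call a cluster *high* if $T_S>t$. By (7) and (8), the expected number of high clusters is $\Lambda_n(t)+o(1)$.

Partition the line into intervals $I$ of length $Ld$. By averaging over translations, choose the partition so that the expected number of high clusters cut by an endpoint is $O(1/L)$. Let $p_I$ be the expected number inside $I$. Formula (8) gives $p_I\le L^Ce^{-t}\to0$.

The expected number of high clusters that consist of all the points in $I$ is $e^{-n\Phi(I)}p_I$, and there is at most one such cluster. Since $n\Phi(I)\le ncL^{23}\to0$, the probability that $I$ contains a high cluster is $\{1+o(1)\}p_I$. Different intervals are independent, so

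$$P(\max_ST_S\le t)=e^{-\Lambda_n(t)}+o(1).$$

Lemma 3 with $\Xi'=\Xi$ completes this part.

*Proof of part 1.* Now $t_0\asymp L$, and (9) gives

$$\frac{\sqrt L}{C(\log L)^2}\le A_n\le CL.$$

Let $t=t_0+\log A_n+x$, with $x$ bounded.

*Step 1. Removing the outer locations.* Define $\theta^*>0$ by $nc\phi(\theta^*)=\exp\{-(\log L)^4\}$. Then $(\log L)^2\le\theta^*\le\sqrt{2L}$. By (9), restricting the integral defining $A_n$ to $|\theta|\le\theta^*$ and $y\le L^{20}$ changes $A_n$ by $O(\sqrt L/(\log L)^4)=o(A_n)$.

Lemma 3 applies where $|\theta|\ge\theta^*$. Put $y_k=k(\theta^*-d)^2/2$. For clusters with $|\bar x|\ge\theta^*-d$, the integrand in (8) is at most $(\pi y_k)^{-1/2}\min(1,e^{Y-y_k})$. Since $\psi_k(u)\le Ck\log L$, we have $Y-y_k\le t-k(\log L)^4/2$.

The terms with $k>4t/(\log L)^4$ therefore have a negligible sum. The others sum to at most

$$\frac{Ce^{-t}}{c\,\theta^*}\cdot\frac{\sqrt L}{(\log L)^2}=o(1).$$

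By this and (A), we may restrict attention to $|\theta|\le\theta^*$ and $\tau\le cL^{20}$. There $s\le C(\log L)^4$.

We may also require $|K-t|\le L^{0.51}$. Indeed, let $U$ be a box containing a point that violates this inequality. Under the law at its center, Lemma 2 bounds every fixed $q$-norm of $\sup_U\ell-K$ by $L^{o(1)}\sqrt{1+K}$. So the event $t<\sup_U\ell\le t+(\log L)^2$ has negligible probability under that law, and (B) removes it. Larger values are removed directly by (5).

On the remaining set, $D=L^{1+o(1)}$ and $\mathrm{Var}_\xi\,\ell(\xi)=L^{1+o(1)}$.

*Step 2. Counting the maximum in one block.* Let $I\subset[-\theta^*,\theta^*]$ have length between $d$ and $Ld$. Let $Q$ be the part of the remaining set with $\theta\in I$. Let $Q^+$ be its neighborhood of radius $\rho=L^{-0.48}$, and cover $Q^+$ by $L^C$ boxes. Call the box with center $\xi$ *regular* if

- $|\nabla\ell(\xi)|\le L^{0.51}$;
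- $\|\nabla^2\ell+\mathcal I(\xi)\|\le L^{0.6}$ on the ball of radius $\rho$ about $\xi$;
- $\ell(\xi')<\ell(\xi)$ for every center $\xi'$ at distance at least $\rho/4$ from $\xi$.

By Lemma 2, the first two conditions fail with negligible $P_\xi$-probability. For the third, $P_\xi\{\ell(\xi')\ge\ell(\xi)\}\le e^{-H/2}$, where

$$H=n\int\big(\sqrt{1+g_{\xi'}}-\sqrt{1+g_\xi}\big)^2\phi\ \ge\ \frac DC\int_{-1}^1\min\{1,\log^2(g_{\xi'}/g_\xi)\}\,dz .$$

The logarithm is a quadratic in $z$ whose coefficient vector has length at least $\rho/C$. Hence $H\ge D\rho^2/C\ge L^{0.03}$.

By (5), outside an event of probability $e^{-t}$ times a negligible factor, every box on which $\ell$ exceeds $t-1$ is regular. The third condition then puts all these boxes in one ball of radius $\rho$. On that ball $\ell$ is strictly concave, and its maximum lies within $o(\rho)$ of each of them.

Fix a small $\varepsilon>0$. Let $\chi$ be a smooth probability density on $\mathbb R^3$ supported in the ball of radius $\varepsilon$. Let $F$ be smooth, with $e^{-u}1(u\ge\varepsilon)\le F(u)\le e^{-u}1(u>0)$. Put $\Sigma=\mathcal I^{-1/2}\nabla\ell$ and

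$$W(Q,t)=\int_Qe^{\ell-t}F(\ell-t)\,\chi(\Sigma)\sqrt{\det\mathcal I}\,d\xi .$$

On the ball just described, $\mathcal I$ and the local coordinates vary by factors $1+o(1)$. Using the gradient as a new variable shows that $\chi(\Sigma)\sqrt{\det\mathcal I}$ integrates to $1+o(1)$ there. On its support, $\ell$ is within $\varepsilon^2$ of its maximum. Therefore, outside the exceptional event,

$$\{1-o(1)\}W(Q,t)\le1(\sup_Q\ell>t)\le\{1+o(1)\}W(Q^+,t-2\varepsilon).\tag{11}$$

Both integrals are always at most $L^C$, so the exceptional event can be ignored when taking expectations.

*Step 3. The expectation of $W$.* Changing measure gives

$$EW(Q,t)=e^{-t}\int_QE_\xi\{F(\ell-t)\chi(\Sigma)\}\sqrt{\det\mathcal I}\,d\xi .$$

We claim that replacing $(\ell,\Sigma)$ by a Gaussian vector with the same mean and covariance changes the inner expectation by $O(L^{-0.7})$.

Use Fourier inversion, with frequencies $(\omega,\zeta)$. Since $F$ and $\chi$ are Schwartz functions, we may assume $|\zeta|\le L^{0.01}$. A point of the process contributes

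$$j=\omega\log(1+g_\xi)+w_\xi\,\zeta'\mathcal I^{-1/2}h(z)$$

to $\omega\ell+\zeta'\Sigma$. If $|\omega|\le L^{-0.45}$, the logarithms of the two characteristic functions differ by at most

$$n\int|j|^3(1+g_\xi)\phi\le CD(|\omega|^3s^3+|\zeta|^3D^{-3/2})\le L^{-0.34}.$$

These frequencies contribute $O(L^{-0.79})$.

If $|\omega|>L^{-0.45}$, then $|dj/dz|\asymp|\omega|\min(1,r)$ on $1\le z\le2$. The intensity per unit of $z$ there is of order $\lambda(1+r)$. Thus

$$n\int(1-\cos j)(1+g_\xi)\phi\ge D\min(1,\omega^2)/C\ge L^{0.09}.$$

As $j^2/2\ge1-\cos j$, both characteristic functions are negligible. This proves the claim.

Fix $(\theta,\tau)$ and integrate over $\log m$. In both $Q$ and $Q^+$ the range has length $O(L^{-0.48})$, so the integrated error is $o(1/L)$. Over this range, the variance of $\ell$, the matrix $\mathcal I$ and the derivative $dK/d\log m\asymp L$ change by factors $1+o(1)$. The correlations of $(\ell,\Sigma)$ change by $o(1)$.

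In $Q$, the mean $K$ covers a diverging number of standard deviations on each side of $t$. Hence the integral of the Gaussian expectation with respect to $K$ is

$$E\chi(N_3(0,\mathrm{Id}))\int F+o(1)=(2\pi)^{-3/2}+O(\varepsilon)+o(1).$$

The same expression is an upper bound for $Q^+$.

Finally, (1) gives $K\sim\lambda\kappa(r)$, $dK/d\log m\sim\lambda r\kappa'(r)$ and $\mathcal I\sim\lambda V(r)$. Also $K\sim t_0$. Taking expectations in (11) and letting $\varepsilon\to0$, we obtain, uniformly in $I$,

$$P(\sup_Q\ell>t)\sim e^{-t}\sqrt{t_0}\int_I\int_c^{cL^{20}}\Psi\Big(\frac{n\tau\phi(\theta)}{t_0}\Big)\frac{d\tau}{\tau^2}\,d\theta .\tag{12}$$

*Step 4. Combining the blocks.* Divide $[-\theta^*,\theta^*]$ into long blocks of length about $Ld$, separated by short blocks of length $d$. By (12), the short blocks have total exceedance probability $o(1)$.

For each long block, delete the points farther than $d/2$ from it. The largest resulting change in $\ell$ on that block has mean at most $e^{-L^2}$, so (12) is unaffected. The modified maxima are independent. Their exceedance probabilities tend to zero uniformly, and their sum is $\{1+o(1)\}e^{-t}A_n/c\to e^{-x}$. This proves part 1. □

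The centering constants can be made explicit.

**Corollary 1.** *Under the null hypothesis, $R_n-\log(1/c_n)-b_n$ converges to the standard Gumbel law in each of the following cases.*

1. *$c_n=n^{-a}$ with $0<a<1$, and*
$$b_n=\log L+\tfrac12\log\{a(1-a)/(2\pi^3)\}.$$
2. *$c_n=1/n$, and*
$$b_n=\tfrac12\log L-\log\log L+\tfrac12\log(2/\pi^3).$$
3. *$\log(1/c_n)/L\to a\in(1,\infty]$, where $a\ne k/(k-1)$ for all integers $k\ge2$, and*
$$b_n=-\tfrac12\log(\pi L)+\log\Big\{\frac1e+\sum_{k\ge2:\ k>a(k-1)}\frac{\gamma_k}{\sqrt{k-a(k-1)}}\Big\}.$$

*If instead $c_n=n^{-k/(k-1)}$ for an integer $k\ge2$, then*

$$P\{R_n-\log(1/c_n)\le x\}\to\exp\{-J_k(x+k-k\log k)/k!\},$$

*which is not a Gumbel law.*

*Proof.* By (9), $\int\Psi(y\phi(\theta))\,d\theta$ is asymptotic to $\{\log y/(2\pi^3)\}^{1/2}$ as $y\to\infty$, and to $(2/\pi^3)^{1/2}/\log(1/y)$ as $y\to0$. This gives cases 1 and 2.

For the other cases use (10), with $t=t_0+O(\log L)$ and $e^yJ(y)\sim(\pi y)^{-1/2}$. The integral for $k=1$ is asymptotic to $(\pi L)^{-1/2}$. For $k\ge2$ with $k>a(k-1)$, it is asymptotic to $[\pi L\{k-a(k-1)\}]^{-1/2}$. For $k<a(k-1)$, we have $Y\le\psi_k(u)-kL/C$, and (7) bounds the integral by a fixed negative power of $n$. This proves case 3.

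If $c_n=n^{-k/(k-1)}$ and $t=t_0+x$, the same estimates leave only the $k$th term. The limit law has an upper tail of order $e^{-x}/\sqrt x$, so it is not Gumbel. □

The term with index $k$ in case 3 comes from spurious components made of $k$ observations. When $a>2$, only single observations remain. Then $R_n$ is at least $\max_iT_{\{X_i\}}-o_p(1)$ and has the same limit law, so

$$R_n=\log\frac1{enc_n}+\max_i\frac{(X_i-\bar X)^2}{2\hat\sigma^2}+o_p(1).$$

This is the equivalence with Grubbs' statistic mentioned in Section 1.

We turn to the power of the test. Fix $\alpha\in(0,1)$, and reject when $R_n$ exceeds its null $(1-\alpha)$-quantile $q_n$. Theorem 1, the bounds on $A_n$ and (10) give $q_n=t_0+O(\log L)$. Let $H^2(f,\varphi)=\int(\sqrt f-\sqrt\varphi)^2$, and for $b>0$ define

$$\mathcal A_n(b)=\Big\{f\in\Gamma:\ \inf_{\varphi\in\mathcal N}H^2(f,\varphi)\ge\frac{b\log n}{2n}\Big\}.$$

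The alternatives in this class need not satisfy any constraint.

**Theorem 2.** *Suppose that $\log(1/c_n)/\log n\to a\in(0,\infty]$.*

1. *If $b<1$, every sequence of level $\alpha$ tests of $\mathcal N$ has minimum power at most $\alpha+o(1)$ over $\mathcal A_n(b)$.*
2. *If $nc_n=o(\log n)$ and $b>a$, the power of the constrained likelihood ratio test tends to one uniformly over $\mathcal A_n(b)$.*
3. *If $a<1$, or if $b<a$, its minimum power over $\mathcal A_n(b)$ is at most $\alpha+o(1)$.*

*Proof of part 1.* We use the standard truncated second moment argument. Take $b<b'<b''<1$ and $\tau=L^3/n$. Choose $N=\lfloor n/L^4\rfloor$ points $\theta_j\in[0,1]$ at spacing $L\tau$. Let

$$f_j=(1-p_j)\phi+p_j\varphi_{\theta_j,\tau}=(1+u_j)\phi,\qquad n\int u_j^2\phi=2b'L.\tag{13}$$

Then $np_j\asymp L^2$ and $\sup|u_j|=O(1/L)$, so $2nH^2(f_j,\phi)\sim b'L$. All but a vanishing fraction of this distance comes from $|x-\theta_j|\le L\tau$.

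A normal density closer to $f_j$ than $\phi$ has parameters within $C\sqrt{L/n}$ of $(0,1)$. Its squared Hellinger distance from $\phi$ on that short interval is $o(L/n)$. Hence $f_j\in\mathcal A_n(b)$ for large $n$.

Let $G_j=\prod_i(f_j/\phi)(X_i)$. Under $f_j$, $\log G_j$ has mean $\{b'+o(1)\}L$ and variance $O(L)$. So $G_j'=G_j1(G_j\le n^{b''})$ has null mean $1-o(1)$.

For $j\ne k$ we have $\int u_ju_k\phi\le0$, and hence $EG_jG_k\le1$. The average of the $G_j'$ therefore has second moment at most $1+n^{b''}/N\to1$. It follows that the average of the $G_j$ tends to one in mean. The average power against the $f_j$ is thus at most $\alpha+o(1)$.

*Proof of part 2.* Here $1\le a<b$. Take any sequence $f=f_n\in\mathcal A_n(b)$.

*Case 1: $f\in\Gamma_c$.* Let $\mathcal G$ be a maximal $n^{-1/2}$-separated subset of $\mathcal N$ in the Fisher metric. For the fitted normal density $\hat\varphi$, the difference $l_n(\hat\varphi)-l_n(\varphi)$ is $n$ times a Kullback–Leibler divergence. So $\sup_{\mathcal N}l_n\le\sup_{\mathcal G}l_n+C$.

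Choose $\beta\in(0,1/2)$ with $(1-\beta)b>a$, and put $\varrho(\varphi)=\int f^{1-\beta}\varphi^\beta$. By Markov's inequality,

$$P_f(R_n\le q_n)\le Ce^{\beta q_n}\sum_{\varphi\in\mathcal G}\varrho(\varphi)^n.\tag{14}$$

We have $1-\varrho(\varphi)=\int fG(\sqrt{\varphi/f})$, where $G(u)=1-\beta+\beta u^2-u^{2\beta}$. Now $G(1)=G'(1)=0$ and

$$G''(u)=2\beta+2\beta(1-2\beta)u^{2\beta-2}.$$

Hence $G(u)\ge\beta(u-1)^2$ for all $u$. For $u\le1+o(1)$, the coefficient $\beta$ can be replaced by $2\beta(1-\beta)-o(1)$.

At most $CL^2$ members of $\mathcal G$ have $H^2(f,\varphi)\le L^2/n$. For these, Lemma 4 and affine invariance give $\varphi\le\{1+o(1)\}f$ outside a set of $\varphi$-mass at most $n^{-2}$. Thus $\varrho(\varphi)^n\le n^{-\beta(1-\beta)b+o(1)}$. Since $e^{\beta q_n}=n^{\beta a+o(1)}$, their contribution to (14) vanishes.

Every other member has $\varrho(\varphi)\le1-\beta L^2/n$. Also $\varrho(\varphi)\le\sum_j\int\varphi_j^{1-\beta}\varphi^\beta$, where the $\varphi_j$ are the components of $f$. Each of these Gaussian integrals decays exponentially in the Fisher distance from $\varphi_j$, while a Fisher ball of radius $v$ contains at most $Cne^{Cv}$ members of $\mathcal G$. So $\sum_{\mathcal G}\varrho^{n_0}\le Cn$ for a fixed $n_0$. The remaining contribution to (14) is at most $n^Ce^{-\beta L^2/2}\to0$.

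*Case 2: $f\notin\Gamma_c$.* Label the components so that $\tau<c\sigma$. The squared Hellinger distance from $f$ to its heavier component is at most twice the smaller weight. So both weights are at least $L/(4n)$. W.h.p. the wide and narrow components then contribute $N_1,N_2\ge L/5$ observations, and $\hat\sigma^2\ge\sigma^2N_1/(2n)$.

W.h.p. half of the narrow observations lie in an interval of length $2c\sigma$. Hence some interval of length $c\hat\sigma$ contains at least $N_2\sqrt{N_1/n}/C\ge L/C$ observations.

Select $k\asymp L$ of them. Add to the fitted normal density a component with weight $k/n$ and standard deviation $c\hat\sigma$, centered on this interval. We obtain

$$R_n\ge k\log\frac k{2nc}-2k .$$

Since $nc=o(L)$, the right side is of larger order than $q_n=O(L)$.

*Proof of part 3.* If $a=1$, the assertion follows from part 1. If $a<1$, take $f=(1-p)\phi+p\varphi_{0,n^{-2}}$ with $p=L^2/n$. Comparing masses on $[-n^{-2},n^{-2}]$ shows that its squared distance from $\mathcal N$ is at least $p/3$. If $a>1$, take $b<b'<b''<a$, and let $f$ be the density in (13) centered at zero. In both cases $f\in\mathcal A_n(b)$ for large $n$.

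Generate a sample from $f$ by independently replacing each member of a null sample, with the appropriate probability, by a draw from the small component. W.h.p. at most $L^3$ observations are replaced, their old values lie in $[-\sqrt L,\sqrt L]$, and their new values lie within $L^4/n$ of zero. So Lemma 1 applies to both samples. We mark quantities computed from the new sample by a prime.

If $\xi\in\Xi$ has $|\theta|>L\tau+2L^4/n$, the new points contribute $o(1)$. Thus $\ell'(\xi)\le\ell(\xi)+o(1)$. It remains to treat $|\theta|\le L\tau+2L^4/n$.

Suppose $a<1$. Then $\lambda\ge nc/C$ on this set, and $D\le L^9$ gives $\sup g_\xi\le L^C/\sqrt{nc}$. Again $\ell'(\xi)\le\ell(\xi)+o(1)$.

Suppose $a>1$. The part of the set with $\tau\ge L^{-20}/n$ is covered by $L^C$ boxes. By (5), the null probability that $\ell$ exceeds $b''L$ there is at most $L^Cn^{-b''}$. This also holds for a sample of fixed size, because a Poisson variable with mean $n$ is at least $n$ with probability at least $1/2$. Under $f$, the likelihood ratio is w.h.p. at most $n^{b'+o(1)}$. Hence w.h.p. $\ell'\le b''L<t_1$ on this part.

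For $\tau<L^{-20}/n$, note that $f\le2\phi$. So w.h.p. the observations within $4L^4/n$ of zero are separated by at least $L^{-10}/n$. Only one of them can contribute more than $o(1)$, and

$$\ell'(\xi)\le\log\{1+Cm/(nc)\}-m+o(1)\le t_0-L+C<t_1 .$$

In all cases $M_n'\le\max(M_n,t_1)+o_p(1)$, and so $R_n'\le R_n+o_p(1)$. The equicontinuity of the laws in Theorem 1 gives $P(R_n'>q_n)\le\alpha+o(1)$. □

Taking $c_n=1/n$ in part 2 shows that the boundary $b=1$ in part 1 is sharp. Part 3 rules out every other negative power of $n$.

**4. Discussion.** The results explain why the constraint matters so much more for testing than for estimation. A spare component can gain about $\log(1/c_n)$ from the noise. When the number of components is correct, freeing a component for this purpose costs an amount of order $n$. Under homogeneity a component is already free, and its gain determines the critical value. The bound $1/n$ lets the test see groups of about $\log n$ observations, while raising the critical value no more than the minimax problem requires.

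The centering constants involve iterated logarithms, and we make no claim about their accuracy in small samples. Since the null distribution of $R_n$ is free of unknown parameters, its quantiles can be simulated. Theorem 2 concerns the exactly calibrated test. Its criterion is driven by narrow components, and it does not compare tests on a fixed compact set of alternatives.

Theorem 1 does not cover a fixed $c$, or one decreasing more slowly than every power of $n$. Theorem 2 does not decide optimality when $a=1$ but $nc_n$ is not $o(\log n)$. Tests with more components and multivariate observations are also outside the scope of this paper.
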